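# A Short Proof of Global Convergence for a Gradient Method with Event-driven Objective Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems whose objective costs much more to evaluate than its gradient, Varner and Patel proposed a gradient method that consults the objective only at certain events. Their global convergence theorem rests on confining the inner loops to nested compact sets and computing a Lipschitz-dependent scaling below which an inner loop is accepted. We prove the theorem without this machinery, from one convergent series and one application of the mean value theorem. The shorter argument also gives more: for every continuously differentiable objective that is bounded below, the method either finds a stationary point or drives a subsequence of the gradients to zero. No growth condition on local Lipschitz constants is needed.

**Keywords:** Gradient Method · Triggering Events · Local Lipschitz Smoothness · Global Convergence

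**Mathematics Subject Classification:** 90C30 · 65K05

## 1 Introduction

In quasi-likelihood estimation and related applications, the objective function is an integral that must be approximated numerically, while its gradient has a closed form. A line search at every step is then costly, and methods that ignore the objective can make it diverge [8, Section 3]. Checking the objective only occasionally is a compromise that goes back at least to nonmonotone stabilization methods [4]. Varner and Patel [8] developed such a method. It takes gradient steps until an event is triggered, and then accepts or rejects the whole run of steps by a variant of Armijo's test [2].

Their main result [8, Theorem 2] lists three possible outcomes when the objective is bounded below and locally Lipschitz smooth. The method stops at a stationary point, or the gradients tend to zero, or the squared gradient norms divided by local Lipschitz constants are summable along a subsequence. The only proof we know of is theirs, which follows the scheme of their earlier report [7, Section 3.2]. It first derives an explicit threshold for acceptance, and then uses that threshold both to exclude stalling and to obtain the third outcome.

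We show that the threshold is unnecessary. Our proof has three elements. First, the acceptance test makes the products of gradient norm and distance moved summable. Second, if the gradients stayed away from zero, the iterates would therefore converge to a non-stationary point, near which short inner loops cannot be rejected. Third, the same series shows that the gradients could not approach zero if the local Lipschitz constants were bounded by a multiple of the squared gradient norms. Table 1 compares the two proofs.

**Table 1.** Tasks in the proof of the global convergence theorem.

| Task | Proof in [8] | Present proof |
|---|---|---|
| Locating inner iterates | Nested compact sets (Lemma 4) | Triangle inequality |
| Accepting short inner loops | Quadratic upper bound at each inner step, giving a threshold (Lemma 5) | One mean value identity and continuity |
| Excluding endless rejection | Separate result (Theorem 1) | No separate argument |
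| Summable subsequence | Threshold applied at the last rejection before an acceptance | A product inequality |
| Vanishing gradient subsequence in the third outcome | Under growth conditions | Always |

The tools are classical. Turning a lower bound on the gradients into convergence of the iterates is the argument of Powell [6] for trust region methods; see also Moré [5]. Applying the mean value theorem at a rejected trial point is standard for Armijo's rule [3, Proposition 1.2.1]. Comparing the decrease in the objective with gradient norm times step length is the descent condition of Absil, Mahony and Andrews [1]. Our contribution is to apply these ideas to an entire inner loop at once, and to deduce the Lipschitz-weighted conclusion of [8] from the resulting unweighted one.

Section 2 gives the assumptions, Section 3 recalls the method, Section 4 proves the theorem, and Section 5 concludes.

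## 2 Problem Formulation

We consider minimizing $F:\mathbb R^n\to\mathbb R$ under the assumptions of [8]. We write $\dot F$ for the gradient and $\|\cdot\|$ for the Euclidean norm.

**Assumption 1.** There is an $F^*\in\mathbb R$ with $F\ge F^*$ on $\mathbb R^n$.

**Assumption 2.** $F$ is differentiable, and $\dot F$ is Lipschitz continuous in a neighborhood of each point.

For a compact set $C$, let $\mathcal L(C)$ be any positive Lipschitz constant of $\dot F$ on $C$.

## 3 The Algorithm

We restate [8, Algorithms 1 and 2]. Throughout, $g_k=\|\dot F(\theta_k)\|$. The lower and upper gradient thresholds of [8] always have ratio $\sqrt{20}$, so we denote them by $\tau_k$ and $\sqrt{20}\,\tau_k$.

**Algorithm 1** (Varner and Patel). Choose $\theta_0\in\mathbb R^n$, $\epsilon\ge0$, $\rho\in(0,1)$ and $0<\delta_0\le\overline\delta<\infty$. Set $\tau_0=g_0/\sqrt2$. For $k=0,1,\ldots$, stop if $g_k\le\epsilon$, and otherwise do the following.

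1. *Inner loop.* From $\psi_0^k=\theta_k$, iterate
$$\psi_{j+1}^k=\psi_j^k-\delta_k\alpha_j^k\dot F(\psi_j^k)$$
until the first index $j=j_k\ge0$ at which one of these events occurs:
$$\|\psi_j^k-\theta_k\|>10,\qquad \|\dot F(\psi_j^k)\|\notin(\tau_k,\sqrt{20}\,\tau_k),\qquad j=100.$$

2. *Test.* Iteration $k$ is *accepted* if
$$F(\theta_k)-F(\psi_{j_k}^k)>\rho\,\delta_k\alpha_0^k g_k^2,\tag{1}$$
and is *rejected* otherwise.

3. *After a rejection,* set $(\theta_{k+1},\delta_{k+1},\tau_{k+1})=(\theta_k,\delta_k/2,\tau_k)$.

4. *After an acceptance,* set $\theta_{k+1}=\psi_{j_k}^k$ and
$$\delta_{k+1}=\begin{cases}\delta_k & g_{k+1}\le\tau_k,\\ \min\{1.5\delta_k,\overline\delta\}&\text{otherwise,}\end{cases}\qquad \tau_{k+1}=\begin{cases}\tau_k & g_{k+1}\in(\tau_k,\sqrt{20}\,\tau_k),\\ g_{k+1}/\sqrt2&\text{otherwise.}\end{cases}$$

With $h=\|\dot F(\psi_j^k)\|$, the step size is
$$\alpha_j^k=\min\left\{\frac{\tau_k^2}{h^3+\frac12h^2\hat L_j^k+10^{-16}},\ \frac1{h+\frac12\hat L_j^k+10^{-16}}\right\}+10^{-16}.$$
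Here $\hat L_j^k$ is an estimate formed from ratios of norms [8, Algorithm 3], and we use only that it is non-negative. The formula then gives
$$\underline\alpha:=10^{-16}\le\alpha_j^k\le10^{16}+10^{-16}=:\overline\alpha.$$
Note also that $F(\theta_k)$ never increases, that $\theta_k$ changes exactly at acceptances, and that $\delta_k$ decreases exactly at rejections.

## 4 Global Convergence Analysis

We take $\epsilon=0$, as is implicit in the asymptotic analysis of [8]. The analysis has two parts.

1. *Length of an inner loop.* We bound the distance that an inner loop travels. See Lemma 1.
2. *Behavior of the gradients.* We combine this bound with the test (1) to obtain a convergent series, from which the theorem follows. See Theorem 1.

### 4.1 Length of an Inner Loop

**Lemma 1.** *Let $K=500\,\overline\alpha$. In every outer iteration, $j_k\ge1$ and*
$$\|\psi_j^k-\theta_k\|\le K\delta_kg_k,\qquad j=0,\ldots,j_k.$$

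*Proof.* The rule for $\tau_k$ ensures that $\tau_k<g_k<\sqrt{20}\,\tau_k$ whenever $g_k>0$, so no event occurs at $j=0$. For $j<j_k$, no event occurs, so $\|\dot F(\psi_j^k)\|<\sqrt{20}\,\tau_k<5g_k$. There are thus at most $100$ steps, each of length at most $5\overline\alpha\delta_kg_k$. ∎

### 4.2 Behavior of the Gradients

To state the theorem, we index the distinct iterates by
$$\ell_0=0,\qquad \ell_t=\min\{k>\ell_{t-1}:\theta_k\ne\theta_{\ell_{t-1}}\},$$
where $\ell_t$ and all later terms are $\infty$ if there is no such $k$. As in [8], the statement also refers to compact sets $C_k$ such that
$$\psi_0^k,\ldots,\psi_{j_k}^k\in C_k,\qquad\text{and}\qquad C_{k+1}\subseteq C_k\ \text{ whenever }\theta_{k+1}=\theta_k.\tag{2}$$
We allow any such sets. The balls used in [8] are one choice, and the closed balls with center $\theta_k$ and radius $K\delta_kg_k$ are another.

The following is [8, Theorem 2], with the added conclusion $\liminf_k g_k=0$ in the third case.

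**Theorem 1.** *Let $F$ satisfy Assumptions 1 and 2, and run Algorithm 1 with $\epsilon=0$ from any $\theta_0\in\mathbb R^n$. Then one of these three cases holds.*

1. *For some $t\ge0$, we have $\ell_t<\infty$, $F(\theta_{\ell_t})\le F(\theta_0)$ and $\dot F(\theta_{\ell_t})=0$.*
2. *Every $\ell_t$ is finite, $\liminf_k\delta_k>0$, and $\lim_k g_k=0$.*
3. *Every $\ell_t$ is finite, $\liminf_k\delta_k=0$, and $\liminf_k g_k=0$. Moreover, for any compact sets satisfying (2), there is an infinite set $\mathcal T\subseteq\mathbb N$ with*
$$\sum_{t\in\mathcal T}\frac{\|\dot F(\theta_{\ell_{t-1}})\|^2}{\mathcal L(C_{\ell_{t-1}})}<\infty.\tag{3}$$

*Proof.* If the algorithm stops, its last iterate gives Case 1. Suppose it does not, so that $g_k>0$ for all $k$. Let $\mathcal A$ be the set of accepted iterations. Lemma 1 and the sum of (1) over $\mathcal A$ give
$$\sum_{k=0}^\infty g_k\|\theta_{k+1}-\theta_k\|\ \le\ K\sum_{k\in\mathcal A}\delta_kg_k^2\ \le\ \frac{K\,(F(\theta_0)-F^*)}{\rho\,\underline\alpha}\ <\ \infty.\tag{4}$$

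Suppose $\liminf_k\delta_k>0$. Then $\mathcal A$ is infinite, since otherwise $\delta_k$ would eventually be halved at every iteration. Hence every $\ell_t$ is finite. By (4), $g_k\to0$ along $\mathcal A$. A rejected iteration has the same gradient as the next accepted one, so Case 2 holds.

From now on, suppose $\liminf_k\delta_k=0$.

*Step 1: $\inf_k g_k=0$.* If not, (4) gives $\sum_k\|\theta_{k+1}-\theta_k\|<\infty$, so $\theta_k$ converges to some $\theta^*$ with $\dot F(\theta^*)\ne0$. By the mean value theorem, there is a point $\xi_k$ on the segment from $\theta_k$ to $\psi_{j_k}^k$ with
$$F(\theta_k)-F(\psi_{j_k}^k)=\delta_k\sum_{j=0}^{j_k-1}\alpha_j^k\,\dot F(\xi_k)^\intercal\dot F(\psi_j^k).\tag{5}$$
Let $k\to\infty$ through the infinitely many indices with $\delta_{k+1}<\min_{i\le k}\delta_i$. These iterations are rejected, and $\delta_k=2\delta_{k+1}\to0$ along them. By Lemma 1, $\xi_k$ and $\psi_j^k$ tend to $\theta^*$, uniformly in $j$. So the inner products in (5), like $g_k^2$, tend to $\|\dot F(\theta^*)\|^2>0$. Since $\rho<1$, they eventually all exceed $\rho g_k^2$. As $j_k\ge1$, (5) then implies (1), which contradicts rejection.

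Since every $g_k$ is positive, Step 1 shows that $\liminf_k g_k=0$ and that $g_k$ takes infinitely many values. In particular, every $\ell_t$ is finite.

*Step 2: $\inf_t g_{\ell_t}^2/\mathcal L(C_{\ell_t})=0$.* If not, there is an $M$ with $\mathcal L(C_{\ell_t})\le Mg_{\ell_t}^2$ for all $t$. By (2), $C_{\ell_t}$ contains both $\theta_{\ell_t}$ and $\theta_{\ell_{t+1}}$. Therefore
$$g_{\ell_{t+1}}\ \ge\ g_{\ell_t}-\mathcal L(C_{\ell_t})\|\theta_{\ell_{t+1}}-\theta_{\ell_t}\|\ \ge\ (1-u_t)\,g_{\ell_t},$$
where $u_t=Mg_{\ell_t}\|\theta_{\ell_{t+1}}-\theta_{\ell_t}\|$. By (4), there is an $N$ with $\sum_{t\ge N}u_t\le1/2$. Then, for all $t\ge N$,
$$g_{\ell_t}\ \ge\ g_{\ell_N}\prod_{i=N}^{t-1}(1-u_i)\ \ge\ g_{\ell_N}\Big(1-\sum_{i=N}^{t-1}u_i\Big)\ \ge\ \frac{g_{\ell_N}}2,$$
which contradicts Step 1.

The ratios in Step 2 are positive with infimum zero, so we can choose $t_1<t_2<\cdots$ with $g_{\ell_{t_i}}^2/\mathcal L(C_{\ell_{t_i}})\le2^{-i}$. The set $\mathcal T=\{t_i+1:i\in\mathbb N\}$ satisfies (3), and Case 3 holds. ∎

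We close with a consequence of the proof and two remarks on its scope. Before Step 2, the only regularity used was continuity of $\dot F$. Also, a run with $\epsilon>0$ agrees with the run with $\epsilon=0$ until it stops. This gives the following.

**Corollary 1.** *If $F$ is continuously differentiable and bounded below, then for every $\epsilon>0$, Algorithm 1 stops after finitely many iterations at a point $\theta$ with $\|\dot F(\theta)\|\le\epsilon$ and $F(\theta)\le F(\theta_0)$.*

In [8, Section 5.2], small gradients are guaranteed in the third case only under a growth condition on $\mathcal L(C_k)$, and an adaptive triggering radius is suggested as a way to control this growth. Corollary 1 shows that the unmodified method already has the guarantee.

**Remark 1.** The statement of [8, Theorem 2] asserts only that some $\mathcal T$ exists, but its proof uses the particular set $\{t:\ell_t>\ell_{t-1}+1\}$. That choice can also be recovered from (5) when the $C_k$ are convex, as they are in [8]. For such a $t$, iteration $k=\ell_t-2$ is rejected, so some inner product in (5) is at most $\rho g_k^2$. By Lemma 1, both of its factors lie within $\eta g_k$ of $\dot F(\theta_k)$, where $\eta=K\delta_k\mathcal L(C_{\ell_{t-1}})$. Hence $1-2\eta-\eta^2\le\rho$, which forces $\eta\ge(1-\rho)/3$. Thus
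$$\delta_{\ell_t-1}=\frac{\delta_k}2\ge\frac{1-\rho}{6K\mathcal L(C_{\ell_{t-1}})},$$
and (3) follows from the middle sum in (4).

**Remark 2.** Lemma 1 uses the upper gradient threshold and the cap on the inner loop, and does not use the radius event. The proof in [8] relies on the radius event instead. All three events belong to the algorithm in the theorem. We make no claim about variants that drop the upper threshold, or about the more general nonmonotone framework of [7].

## 5 Conclusion

We have derived the global convergence theorem of Varner and Patel from the series (4), without a quadratic upper bound on the objective, an explicit acceptance threshold, or a separate proof that new iterates are accepted. The argument also shows that their method meets any positive gradient tolerance in finitely many iterations on every continuously differentiable objective that is bounded below. Because it proceeds by contradiction, it gives no rate of convergence; rates under additional hypotheses are in [8, Section 6].
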